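# Short Labels for Personalized PageRank to a Target Node in Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The supporters of a target $v$ are the nodes $u$ whose personalized PageRank $\pi(u,v)$ is large. Existing algorithms list them, and the list can contain most of the graph. We ask whether a target can describe its supporters without listing them.

We show that it can in every planar directed graph, with arbitrary edge weights and any teleport probability $\alpha$. For $0<\epsilon\le\gamma\le 1/2$, a polynomial-time preprocessing step gives each of the $n$ nodes a label of
$$O\left(\frac{1}{\gamma^2}\log\frac{n}{\alpha\epsilon}\,\log^3 n\right)$$
words. The labels of $u$ and $v$ alone determine an estimate between $(1-\gamma)\pi(u,v)-\epsilon$ and $\pi(u,v)$. Even for constant $\gamma$, the earlier bounds we know of are polynomial in $n$ or $1/\epsilon$.

The main tool holds in every weakly connected directed graph. There is one spanning tree along whose root paths all $n$ vectors $\pi(\cdot,v)$ are close to step functions with $O(\gamma^{-2}\log\frac{n}{\alpha\epsilon})$ steps. The labels do need a topological assumption: for $\alpha,\epsilon=1/\mathrm{poly}(n)$, allowing one crossing per edge forces labels of $\Omega(n^{1/4})$ bits.

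## 1. Note on Related Work

The outline of our construction comes from Thorup's distance labels for planar digraphs [19]. We take from it the idea of growing a spanning tree in alternating inward and outward layers, and of splitting the graph recursively along root paths. Thorup's analysis relies on shortest paths, whereas personalized PageRank is a sum over all walks. The new ingredients are a substitute for the shortest-path tree (Theorem 1) and a way to compress the distribution of the point where a walk enters that tree (Lemma 4).

## 2. Introduction

Personalized PageRank measures how strongly a node $u$ is interested in a node $v$ by how much time a short random walk from $u$ spends at $v$. Lofgren and Goel [17] study the problem of computing $\pi(u,v)$ for one target $v$ and all sources $u$. One of their applications is a feed, in which content produced by $v$ should reach each $u$ with $\pi(u,v)$ above a threshold. Their algorithm works backwards from $v$ and reaches additive error $\epsilon$ in time $O\big(\frac{D_v(\alpha\epsilon)}{\alpha}\log\frac1{\alpha\epsilon}\big)$, where
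$$D_v(x)=\sum_{u:\pi(u,v)>x}\big(|\mathrm{IN}(u)|+\log n\big).$$
They point out that a popular target forces $\Omega(n)$ work, however rough the approximation.

That obstacle concerns writing the answer as a list. Suppose instead that $v$ attaches a short label to its content, and each reader $u$ computes its own score from that label and a short label of its own. How short can the labels be?

In general graphs they must be polynomially long. Planarity might seem to help only a little. Separators have about $\sqrt n$ nodes, a walk can cross a separator anywhere and many times, and with arbitrary weights the scores of adjacent nodes need not be close. We show that polylogarithmic labels nevertheless suffice.

Write $\Lambda=\log\frac{n}{\alpha\epsilon}$. Our results are as follows.

- In Section 5 we construct, in any weakly connected digraph, a spanning tree that serves all targets at once. For every $v$, every root path splits into $O(\Lambda/\gamma^2)$ pieces on which $\pi(\cdot,v)+\epsilon$ varies by a factor $1+O(\gamma)$.

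- In Sections 6 and 7 we construct labels of $O(\gamma^{-2}\Lambda\log^3 n)$ words for planar digraphs. They give estimates $s(u,v)$ with
$$(1-\gamma)\pi(u,v)-\epsilon\ \le\ s(u,v)\ \le\ \pi(u,v)\qquad\text{for all }u,v. \tag{1}$$
For constant $\gamma$ and $\alpha,\epsilon\ge 1/\mathrm{poly}(n)$, the labels form an index of nearly linear size that answers every pair in polylogarithmic time.

- In Section 7.3 we use this index on planar graphs to list the supporters above a threshold $x\ge4\epsilon$. The time is $\Lambda^{O(1)}$ for each node scoring at least $x/\Lambda^{O(1)}$, whatever the in-degrees. In Section 7.4 we extend the labels to graphs that have bounded genus after a few hubs are deleted.

- In Section 8 we show that, with $\Lambda=O(\log n)$, bounded-degree graphs need labels of $\Omega(\sqrt n)$ bits. Graphs with one crossing per edge need $\Omega(n^{1/4})$ bits.

Guarantee (1) suits threshold queries, since $\gamma$ can stay constant however small the threshold is. It gives no saving if one insists on purely additive error by setting $\gamma=\epsilon$. Our preprocessing is polynomial, and we do not claim that it is nearly linear.

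## 3. Related Work

Backward propagation from a target is due to Andersen et al. [1] and, independently, Lofgren and Goel [17]. Later work gave a faster randomized version using sorted in-neighbor lists [20], and lower bounds in several query models [3, 21]. On undirected unweighted graphs, Li et al. [13] recently removed the dependence on $\alpha$ from local computation, given idealized linear solves. These algorithms use little or no preprocessing, and their cost is polynomial in $1/\epsilon$ or $n$.

Precomputed summaries go back to Jeh and Widom [10] and Fogaras et al. [7]. Sarlós et al. [18] obtain additive error $\epsilon$ with about $1/\epsilon$ words per node, and prove lower bounds for general graphs. Storing the two halves of the bidirectional estimator [16] gives constant relative error above $\epsilon$ with about $\epsilon^{-1/2}$ words per node on average, for sparse graphs and constant $\alpha$.

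On planar graphs, recursive separators [14, 15] give exact labels of $O(\sqrt n)$ numbers. Hierarchical matrices compress the inverses of discretized elliptic operators [2], but they assume ellipticity and a geometric mesh, and they measure error in a matrix norm. Polylogarithmic approximate labels are known for planar *distances* [11, 19]; see [12] for more recent oracles. We know of no earlier result of this kind for random-walk scores in planar graphs, even undirected ones.

Three classical ideas enter our proofs. Lemma 1 is a variant of Dubins's bound on the oscillations of a nonnegative martingale [4]. Lemma 2 uses Wilson's loop-erased random walks [22]. Lemma 3 is a standard nodal-domain argument, related to the total positivity of planar hitting matrices studied by Fomin [8].

## 4. Preliminaries

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes. Let $P$ be a nonnegative matrix supported on $E$ whose row sums are at most 1. This covers edge weights and self-loops. It also covers dead ends, whose missing probability goes to an implicit sink.

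Let $\bar G$ be the underlying simple undirected graph. We call $G$ planar if $\bar G$ is planar. By adding edges of probability zero we may assume that $\bar G$ is connected, and this can be done without losing planarity.

For $\alpha\in(0,1)$ put
$$A=(1-\alpha)P,\qquad \Gamma=\sum_{t\ge0}A^t,\qquad \pi=\alpha\Gamma .$$
For a substochastic matrix $Q$, the *$Q$-walk* moves from $x$ to $y$ with probability $Q(x,y)$ and halts with the remaining probability. For a finite sequence $\omega=(x_0,\dots,x_t)$ we write $Q(\omega)=\prod_i Q(x_{i-1},x_i)$.

The $A$-walk from $u$ visits $v$ an expected $\Gamma(u,v)$ times, and the rows of $\Gamma$ sum to at most $1/\alpha$. The walk therefore reaches $v$ with probability
$$\Gamma(u,v)/\Gamma(v,v)\ \ge\ \pi(u,v). \tag{2}$$

We also need a walk that moves against the edges. Let $b(x)=\sum_u\Gamma(u,x)$, which lies in $[1,n/\alpha]$, and define
$$\hat A(x,y)=b(y)A(y,x)/b(x).$$
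Since $b(x)=1+\sum_y b(y)A(y,x)$, the matrix $\hat A$ is substochastic. The factors $b$ telescope along a sequence, so
$$\hat A(\omega)\le \frac n\alpha\,A(\omega\text{ reversed}). \tag{3}$$
For the same reason, the $\hat A$-walk from $v$ reaches $u$ with probability
$$\frac{b(u)\,\Gamma(u,v)}{b(v)\,\Gamma(u,u)}\ \ge\ \frac\alpha n\,\pi(u,v). \tag{4}$$

A *root path* in a rooted tree is the path from a node to the root. We use two published results.

**Wilson's theorem [22].** Consider a finite Markov chain that is absorbed in a set $U$ with probability 1. Choose a spanning forest directed towards $U$, with probability proportional to the product of its transition probabilities. Then for each state $x$, the forest path from $x$ to $U$ is distributed as the loop erasure of the chain started at $x$.

The only property of the loop erasure we need is that it is a subsequence of the trajectory.

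**Separator lemma [19, Lemma 2.3], after [15].** Consider a planar graph with a rooted spanning tree and nonnegative node weights. There are three root paths whose removal leaves no component with more than half of the total weight.

Throughout, $0<\epsilon\le\gamma\le1/2$, and a *word* has $O(\log(n\Lambda/\gamma))$ bits. Running times count arithmetic operations. The proofs use
$$\kappa=\gamma/5,\qquad \delta=\epsilon/5,\qquad F_v(x)=\pi(x,v)+\delta .$$

## 5. A Spanning Tree for All Targets

This section does not use planarity. Call a sequence of nodes *flat for $v$* if $\max F_v\le e^{2\kappa}\min F_v$ on it. Call it *$k$-smooth* if, for every $v$, it can be cut into at most $k$ consecutive blocks that are flat for $v$. The cuts may depend on $v$. Subsequences and reversals of $k$-smooth sequences are $k$-smooth.

We first show that random walks are smooth with overwhelming probability.

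**Lemma 1.** *For every integer $B\ge1$, the sum of $A(\omega)$ over all finite sequences $\omega$ that are not $B$-smooth is at most*
$$\frac{n^2}{\alpha}\sqrt{2/\delta}\;e^{-\kappa^2B/9}.$$

*Proof.* Fix a target $v$ and a start $x$, and write $F=F_v$. We have $A\pi=\pi-\alpha I$, and $A$ is substochastic, so $AF\le F$. Let $X_t$ be the $A$-walk from $x$. Then $F(X_t)$, taken to be 0 after the walk halts, is a nonnegative supermartingale.

Put $\tau_0=0$. Let $\tau_k$ be the first time $t>\tau_{k-1}$ at which the walk is still running and
$$|\ln F(X_t)-\ln F(X_{\tau_{k-1}})|>\kappa.$$
If $\tau_k<\infty$, let $R_k=F(X_{\tau_k})/F(X_{\tau_{k-1}})$. Then
$$\sqrt{R_k}=\frac{1+R_k}{2\cosh(\frac12\ln R_k)}\le\frac{1+R_k}{2\cosh(\kappa/2)}.$$
Condition on the walk up to a finite $\tau_{k-1}$. Optional stopping gives $\mathbb E[R_k;\tau_k<\infty]\le1$, and hence
$$\mathbb E\big[\sqrt{R_k};\tau_k<\infty\big]\le\frac1{\cosh(\kappa/2)}\le\frac1{1+\kappa^2/8}\le e^{-\kappa^2/9}.$$
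On the event $\tau_B<\infty$ we have
$$\prod_{k=1}^{B}\sqrt{R_k}=\sqrt{F(X_{\tau_B})/F(x)}\ge\sqrt{\delta/2}.$$
Therefore $\Pr[\tau_B<\infty]\le\sqrt{2/\delta}\,e^{-\kappa^2B/9}$.

If $t<\tau_B$, the times $\tau_k$ cut $(X_0,\dots,X_t)$ into at most $B$ blocks that are flat for $v$. So the total weight of the sequences from $x$ that have no such cutting is at most the expected number of times $t\ge\tau_B$ at which the walk is running. This is at most $\Pr[\tau_B<\infty]/\alpha$. Summing over $x$ and $v$ proves the lemma. ∎

The exponential decay lets us condition a walk on any event of inverse polynomial probability without losing smoothness. Fix
$$\eta=\frac{\alpha\delta^2}{n},\qquad B=\left\lceil\frac{72}{\kappa^2}\ln\frac n{\alpha\delta}\right\rceil .$$

**Lemma 2.** *Let $Q$ be $A$ or $\hat A$, and let $U\subseteq V$ be nonempty. Let $h(x)$ be the probability that the $Q$-walk from $x$ reaches $U$. Then there are a set $S\subseteq V\setminus U$ and a forest in $\bar G$ on $S\cup U$, with root set $U$, such that:*

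1. *$S$ contains every $x\notin U$ with $h(x)\ge\eta$;*
2. *the forest path from each $x\in S$ to $U$ is $B$-smooth.*

*Proof.* There are fewer than $n$ nodes outside $U$. So one of the $n$ intervals $(j\eta/n,(j+1)\eta/n]$, for $0\le j<n$, contains none of their values $h(x)$. Let $\theta<\eta$ be its left endpoint and put
$$S=\{x\notin U: h(x)>\theta\}.$$
This gives property 1.

For $x\in S\cup U$, let $\varphi(x)$ be the probability of reaching $U$ without leaving $S\cup U$. A walk that steps outside $S\cup U$ goes on to reach $U$ with probability at most $\theta$. Hence, for $x\in S$,
$$\varphi(x)\ge h(x)-\theta>\eta/n.$$

Conditioning on reaching $U$ in this way gives a Markov chain on $S\cup U$. It has transition probabilities $Q(x,y)\varphi(y)/\varphi(x)$ and is absorbed in $U$. A complete trajectory $\omega$ from $x$ has probability $Q(\omega)/\varphi(x)$.

Take the random forest of Wilson's theorem for this chain. If a trajectory is $B$-smooth, so is its loop erasure. By Lemma 1, inequality (3) and a union bound over $x$, the probability that property 2 fails is at most
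$$n\cdot\frac n\eta\cdot\frac n\alpha\cdot\frac{n^2}\alpha\sqrt{\frac2\delta}\left(\frac{\alpha\delta}n\right)^{8}\le\frac{\sqrt2}{n^2}<\frac12 .$$
So a suitable forest exists. ∎

One application of Lemma 2 may reach only a small part of the graph. We apply it repeatedly, alternating directions so that each target has non-negligible scores in only a few consecutive layers.

**Theorem 1 (Smooth spanning tree).** *If $\bar G$ is connected, it has a rooted spanning tree $T$ in which every root path is $K$-smooth, where $K=6B+5=O(\Lambda/\gamma^2)$.*

*Proof.* We grow a tree on a set $U$, initially empty, until $U=V$. Each round has three steps.

- **(a)** Add one node. In the first round it is the root. In later rounds it is any outside node adjacent to $U$ in $\bar G$, attached to a neighbor in $U$.
- **(b)** Add the set and forest given by Lemma 2 for $A$ and the current $U$.
- **(c)** Do the same for $\hat A$.

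Let $k(x)$ be the round in which $x$ is added. We claim that
$$\pi(x,v)\ge\delta^2\quad\Longrightarrow\quad|k(x)-k(v)|\le1. \tag{5}$$
Suppose $k(v)<k(x)$. Then $v\in U$ throughout round $k(v)+1$. By (2), the $A$-walk from $x$ reaches $U$ with probability at least $\delta^2\ge\eta$. So $x$ has been added by the end of step (b) of that round.

Suppose instead $k(x)<k(v)$. By (4), the $\hat A$-walk from $v$ reaches $x$ with probability at least $\eta$. So $v$ has been added by the end of step (c) of round $k(x)+1$. This proves (5).

Now fix a root path and a target $v$. Moving towards the root, the path passes through the steps of the construction in reverse order. Its nodes from any one step (b) or (c) form a $B$-smooth segment. Its nodes from rounds $k(v)-1$, $k(v)$ and $k(v)+1$ therefore split into at most $3(2B+1)$ blocks that are flat for $v$.

On the segments before and after these rounds, (5) gives $\delta\le F_v\le\delta(1+\delta)$. Since $\delta\le\kappa$, each of these two segments is flat for $v$. ∎

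## 6. Entering a Tree in the Plane

From now on $\bar G$ is drawn in the plane, and $T$ is the tree of Theorem 1. That theorem lets a target describe its scores on a few root paths. We must also let a source describe where its walk first meets those paths.

Let $X$ be a union of $\ell\ge1$ root paths, regarded as a subtree of $T$. Walking once around $X$ from the root, we pass its *corners* $1,\dots,M$, where $M\le2n$. A corner is the angle between consecutive edges of $X$ at a node, and a one-node tree has one corner. Let $z_j$ be the node at corner $j$.

The sequence $z_1,\dots,z_M$ consists of at most $2\ell$ runs, each going up or down a root path. By Theorem 1 it is $2\ell K$-smooth.

Every edge from outside $X$ into $X$ arrives at exactly one corner. For $u\notin X$, let $H(u,j)$ be the probability that the $A$-walk from $u$ reaches $X$ and first enters it at corner $j$. For $u\in X$, let $H(u,\cdot)$ be the indicator of one corner at $u$. The rows of $H$ sum to at most 1. Splitting walks at their first visit to $X$ gives
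$$\pi(u,v)\ \ge\ \sum_jH(u,j)\,\pi(z_j,v), \tag{6}$$
with equality if every walk from $u$ to $v$ meets $X$.

Call a nonnegative matrix $H$ *non-alternating* if, for all rows $u,w$ and all $\lambda>0$, there are no four columns $j_1<j_2<j_3<j_4$ on which $H(u,\cdot)-\lambda H(w,\cdot)$ has strictly alternating signs.

**Lemma 3.** *The entry matrix $H$ is non-alternating.*

*Proof.* If $u$ or $w$ lies in $X$, one of the two signs occurs in at most one column, and there is nothing to prove.

Otherwise let $D=V\setminus X$. Let $\Gamma_D$ be defined like $\Gamma$ from the restriction of $A$ to $D$, and put $f=\Gamma_D(u,\cdot)-\lambda\Gamma_D(w,\cdot)$. For $x\in D$,
$$f(x)=\mathbf 1[x=u]-\lambda\mathbf 1[x=w]+\sum_{y\in D}f(y)A(y,x).$$
Suppose that a component $S$ of the subgraph induced by $\{f>0\}$ does not contain $u$. Its neighbors in $D\setminus S$ have $f\le0$. Summing the equation over $S$ then gives $\sum_Sf\le(1-\alpha)\sum_Sf$, which is impossible. So $\{f>0\}$ is connected or empty. The same holds for $\{f<0\}$.

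The number $H(u,j)-\lambda H(w,j)$ is the sum of $f(x)A(x,z_j)$ over the edges arriving from $D$ at corner $j$. Alternating signs would thus give four edges $e_1,\dots,e_4$, in this order around $X$, whose endpoints $x_1,\dots,x_4\in D$ alternate in the sign of $f$.

Contract $X$ to a point. The edges $e_1$ and $e_3$, together with a path of constant sign from $x_1$ to $x_3$, form a simple closed curve. The nodes $x_2$ and $x_4$ lie on different sides of it. But they are joined by a path of the other sign, which avoids the curve. This is a contradiction. ∎

A row of $H$ can be very irregular, so rounding alone does not compress it. Lemma 3 does make the *ratio* of two rows easy to store, provided that the ratio has a limited range. The next lemma assigns a reference row to each column so that every row needs only a few such ratios.

**Lemma 4.** *Let $H$ be a non-alternating matrix with $2^q$ columns and row sums at most 1, and let $0<\beta<1$. Say that column $j$ is heavy for $u$ if $H(u,j)\ge\beta$. To each column $j$ that is heavy for some row, one can assign a row $w(j)$ such that:*

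1. *$H(w(j),j)\ge\beta^2$;*
2. *for each row $u$, the set $R(u)=\{w(j): j\text{ is heavy for }u\}$ has at most $2(q+1)$ elements.*

*Proof.* Say that $w$ *covers* $j$ if $H(w,j)\ge\beta^2$. We begin with an observation.

> (∗) Let $j<j'$ be heavy for $u$ and not covered by $w$. Then $w$ cannot have both a heavy column strictly between $j$ and $j'$ and a heavy column outside $[j,j']$.

Indeed, $H(u,\cdot)-H(w,\cdot)/\beta$ is positive at $j$ and $j'$. At a column $i$ that is heavy for $w$, it is at most $H(u,i)-1$. This is negative, because $H(u,i)\le1-H(u,j)$. Two heavy columns of $w$ placed as in (∗) would therefore give an alternation.

We now choose a row $w_J$ for each dyadic interval $J$ of columns. If $J=\{j\}$, take any row for which $j$ is heavy.

If $|J|\ge2$, call a row a *candidate* for $J$ if it has a heavy column in each half of $J$ and another outside $J$. Its *gap* is the distance from its last heavy column in the left half to its first heavy column in the right half. Let $w_J$ be a candidate of smallest gap. When no suitable row exists, $w_J$ is undefined and covers nothing.

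Set $w(j)=w_J$, where $J$ is the largest dyadic interval containing $j$ for which $w_J$ covers $j$. Such an interval exists because $\{j\}$ qualifies. This gives property 1.

Fix a row $u$. Call $J$ *live* if it contains a column that is heavy for $u$ and is not covered by any $w_{J'}$ with $J'\supsetneq J$. Every member of $R(u)$ equals $w_J$ for some live $J$. The parent of a live interval is live. It is therefore enough to show that at most one interval has two live children, since then there are at most two live intervals of each length.

Suppose both children of $J$ are live. Then $u$ has heavy columns $j<j'$, one in each half of $J$, and neither is covered by $w_J$.

Suppose that $u$ also has a heavy column outside $J$. Then $u$ is a candidate, so $w_J$ exists. Let $i<i'$ be the ends of the gap of $w_J$. By minimality, $i'-i\le j'-j$. Also $i\ne j$ and $i'\ne j'$, because $w_J$ covers $i$ and $i'$. Hence $i$ or $i'$ lies strictly between $j$ and $j'$. Since $w_J$ has a heavy column outside $J$, this contradicts (∗).

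So $J$ contains all the heavy columns of $u$, with at least one in each half. Only the smallest dyadic interval containing those columns has this property. ∎

## 7. The Labeling Algorithm

We divide the graph into nested *regions*. The top region is $V$, and it inherits no root paths.

Given a region $C$, apply the separator lemma to $\bar G$ and $T$, with weight 1 on $C$ and 0 elsewhere. Let $X_C$ be the union of the three resulting root paths and the root paths that $C$ inherited. The children of $C$ are the components of $\bar G-X_C$ contained in $C$, and they inherit the paths of $X_C$.

A child has at most half as many nodes as its parent. Thus each node lies in $O(\log n)$ regions, and each $X_C$ is a union of $O(\log n)$ root paths. If $C$ is the deepest region containing both $u$ and $v$, then every walk from $u$ to $v$ meets $X_C$.

For each region $C$, form the corners $1,\dots,M$ and the matrix $H$ of Section 6 with $X=X_C$. Keep the rows in $C$, and pad with zero columns up to a power of two. Put $\beta=\epsilon/(2M)$. For a dyadic interval $I$, write $H(u,I)=\sum_{j\in I}H(u,j)$.

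The dyadic intervals of one length form a *scale*. At each scale the matrix $(H(u,I))_{u,I}$ has row sums at most 1. It is also non-alternating, because a nonzero sum has a term of the same sign. We apply Lemma 4 at each scale, obtaining references $w(I)$ and sets $R(u)$.

Fix a scale, rows $u$ and $w$, and $\lambda>0$. Among the columns with $H(w,I)>0$, those satisfying
$$H(u,I)\ge\lambda H(w,I) \tag{7}$$
are consecutive in cyclic order. Otherwise a slightly smaller $\lambda$ would give a strict alternation. So there is a cyclic interval $\mathrm{arc}(u,w,\lambda)$, possibly empty or full, that contains a column with $H(w,I)>0$ exactly when (7) holds. It can be stored in $O(1)$ words.

In Algorithm 1, *rounding* means rounding down to an integer power of $e^\kappa$, of which only the exponent is stored.

> **Algorithm 1. Labels for personalized PageRank.**
>
> Each node stores the names of its regions. For each of these regions it stores a source part and a target part.
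>
> **Source part of $u$.** Store $\mathrm{arc}(u,w,\lambda)$ for each scale, each $w\in R(u)$ at that scale, and each power $\lambda$ of $e^\kappa$ in $[\beta e^{-\kappa},\beta^{-2}]$.
>
> **Target part of $v$.**
> 1. Cut $z_1,\dots,z_M$ into $O(K\log n)$ blocks that are flat for $v$.
> 2. Cut each block into $O(\log n)$ dyadic intervals.
> 3. For each interval $I$, let $c_I$ be $\min_{j\in I}\pi(z_j,v)$ rounded, or 0 if this minimum is less than $\delta$.
> 4. If $c_I>0$ and $w(I)$ is defined, store the *term* $(I,c_I,w(I),h_I)$, where $h_I$ is $H(w(I),I)$ rounded.
>
> **Query $(u,v)$.**
> 1. Find the deepest region containing both nodes.
> 2. For each term of $v$ in this region, find the largest $\lambda$ for which $u$ stores an $\mathrm{arc}(u,w(I),\lambda)$, at the scale of $I$, that contains $I$.
> 3. Set $\tilde H(u,I)=\lambda h_I$, or 0 if there is no such $\lambda$.
> 4. Return $s(u,v)=\sum_I c_I\,\tilde H(u,I)$.

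### 7.1 Error Analysis

All rounding is downward, so the error is one-sided.

**Theorem 2 (Correctness).** *If $G$ is planar, then for all $u$ and $v$,*
$$(1-\gamma)\pi(u,v)-\epsilon\le s(u,v)\le\pi(u,v).$$

*Proof.* Work in the deepest common region, where (6) holds with equality. The intervals $I$ chosen by $v$ partition its $M$ corners.

Let $m_I=\min_{j\in I}\pi(z_j,v)$. For $j\in I$, flatness gives $m_I\ge e^{-2\kappa}\pi(z_j,v)-\delta$. By construction $c_I\ge e^{-\kappa}m_I-\delta$. Hence
$$e^{-3\kappa}\pi(z_j,v)-2\delta\ \le\ c_I\ \le\ \pi(z_j,v)\qquad(j\in I). \tag{8}$$

Set $\tilde H(u,I)=0$ when $w(I)$ is undefined. We claim that every $I$ with $c_I>0$ satisfies
$$e^{-2\kappa}H(u,I)-\beta\ \le\ \tilde H(u,I)\ \le\ H(u,I). \tag{9}$$
The upper bound follows from (7) and $0<h_I\le H(w(I),I)$. The lower bound is trivial if $H(u,I)<\beta$.

If $H(u,I)\ge\beta$, then $w(I)$ is defined and belongs to $R(u)$. By Lemma 4, the ratio $H(u,I)/H(w(I),I)$ lies in $[\beta,\beta^{-2}]$. So the query finds this ratio rounded. Both $\lambda$ and $h_I$ lose a factor of at most $e^\kappa$, which proves (9).

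The upper bounds in (8) and (9) give $s(u,v)\le\pi(u,v)$. For the other direction, use $c_I\le1$ and $\sum_jH(u,j)\le1$:
$$s(u,v)\ \ge\ e^{-2\kappa}\sum_Ic_IH(u,I)-M\beta\ \ge\ e^{-5\kappa}\pi(u,v)-2\delta-\frac\epsilon2 .$$
Since $5\kappa=\gamma$ and $\delta=\epsilon/5$, this is at least $(1-\gamma)\pi(u,v)-\epsilon$. ∎

### 7.2 Label Size and Query Time

The next bounds hold for every node and every pair. No averaging over targets is involved.

**Theorem 3.** *If $G$ is planar, each label has $O(\gamma^{-2}\Lambda\log^3n)$ words, and a query takes time $O(\gamma^{-2}\Lambda^2\log^2n)$. The labels can be computed in expected time polynomial in $n$ and $\Lambda/\gamma$.*

*Proof.* Consider one region. A source part has $O(\log n)$ scales. By Lemma 4 it has $O(\log n)$ references per scale, and it stores $O(\Lambda/\gamma)$ arcs per reference. A target part has $O(K\log^2n)=O(\gamma^{-2}\Lambda\log^2n)$ terms of $O(1)$ words each. Multiplying by the $O(\log n)$ regions of a node gives the label size.

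A query reads the terms of one region. For each term it locates the reference and then does a binary search on $\lambda$, which is valid because (7) is monotone in $\lambda$. This takes time $O(\Lambda)$ per term.

The matrices $\pi$ and $H$ and the probabilities in Lemma 2 are solutions of linear systems. The forest in Lemma 2 can be sampled one parent at a time using the matrix-tree theorem. Its smoothness can be checked by cutting each path greedily, and each attempt succeeds with probability more than $1/2$. The remaining steps are explicit and take polynomial time. ∎

**Comparison with exact separators.** Storing one number for each separator node gives labels of order $\sqrt n$. In Algorithm 1 the separators can be far longer than $\sqrt n$. Their length enters only through logarithms, because a target pays for the number of times its score changes along them.

### 7.3 Parameterized Running Time

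The labels can also be searched from the target's side. Let
$$N_v(x)=|\{u:\pi(u,v)\ge x\}|.$$
Unlike $D_v(x)$, this parameter does not charge for the in-degrees of the supporters.

**Theorem 4.** *Let $G$ be planar and $\epsilon\le1/4$. There is an index of $O(nL)$ words, where $L=O(\Lambda\log^3n)$, with the following property. Given $v$ and $x\ge4\epsilon$, it returns a set containing every $u$ with $\pi(u,v)\ge x$ and no $u$ with $\pi(u,v)<x/2$. The time taken is*
$$\Lambda^{O(1)}\left(1+N_v\!\left(\frac{x}{2L}\right)\right).$$

*Proof.* Build the labels with $\gamma=1/4$, and let $L$ bound their size. Group all stored arcs by region, scale, reference and $\lambda$. Keep each group in an interval tree [5]. This takes linear space and reports the $k$ arcs containing a given column in time $O(\log n+k)$.

For each term of $v$, in each of its regions, take the smallest $\lambda$ in the stored range for which $c_Ih_I\lambda\ge x/(2L)$, if there is one. Query the corresponding group at $I$. This finds exactly the nodes $u$ of that region with $c_I\tilde H(u,I)\ge x/(2L)$. Return those found nodes that have $s(u,v)\ge x/2$.

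If $\pi(u,v)\ge x$, then $s(u,v)\ge x/2$ by Theorem 2. Some term contributes at least $x/(2L)$, so $u$ is found and returned. Every returned node has $\pi(u,v)\ge s(u,v)\ge x/2$.

Inequality (6) and the upper bounds in (8) and (9) hold in every region containing $u$ and $v$. So every found node has $\pi(u,v)\ge x/(2L)$. Each is found at most $L$ times, and evaluating $s(u,v)$ takes time $\Lambda^{O(1)}$. ∎

### 7.4 Extension to Surfaces and Hubs

A few handles, or a few nodes with arbitrary links, add little to the labels.

**Theorem 5.** *Suppose that deleting a set $Z$ of nodes from $\bar G$ leaves a graph of Euler genus at most $g$. Then there are labels satisfying (1) with*
$$O\big(|Z|+\gamma^{-2}\Lambda(g+\log n)\log^2n\big)$$
*words.*

*Proof.* First let $Z=\emptyset$. We treat components separately, so we may assume that $\bar G$ is connected and cellularly embedded. By the tree–cotree decomposition [6], there is a set $Y$ of at most $g$ edges such that the complement of $T\cup Y$ in the surface is an open disk.

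Let $X_0$ consist of the root and the root paths of the endpoints of $Y$. For every subtree $X$ with $X_0\subseteq X\subseteq T$, the complement of $X\cup Y$ is also an open disk. Collapsing $X\cup Y$ to a point therefore gives a sphere.

Use $X_0$ as the separator of the top region. In all other regions, apply the separator lemma to the planar graph $\bar G/X_0$ with the tree $T/X_0$. Define corners by the boundary walk of $X_C\cup Y$. The proof of Lemma 3 goes through, with $X_C\cup Y$ collapsed to a point.

The boundary walk has $O(n^2)$ corners and traverses each edge of $Y$ twice. Between these traversals it turns from going down to going up only at leaves. So it splits into $O(g+\log n)$ runs along root paths. The proofs of Theorems 2 and 3 now apply with $O(K(g+\log n))$ blocks per region.

For general $Z$, let $\pi'$ be the personalized PageRank defined by the restriction of $P$ to $V\setminus Z$, taken to be 0 if either argument is in $Z$. Let $H_Z(u,z)$ be the probability that the $A$-walk from $u$ first meets $Z$ at $z$. Then
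$$\pi(u,v)=\pi'(u,v)+\sum_{z\in Z}H_Z(u,z)\,\pi(z,v).$$
Build labels for $\pi'$ with additive error $\epsilon/2$. In addition, let $u$ store $H_Z(u,\cdot)$ and let $v$ store $\pi(\cdot,v)$ on $Z$. Round these values, and replace those below $\epsilon/(2n)$ by 0. The sum over $Z$ loses at most a factor $e^{2\kappa}$ and an additive $\epsilon/2$, so (1) holds. ∎

## 8. Lower Bounds

A standard counting argument, of the kind used in [7, 9, 18], shows that sparsity cannot replace planarity. Neither can a bound on the number of crossings per edge. In both parts of the next theorem $\Lambda=O(\log n)$, so planar graphs with the same parameters have polylogarithmic labels.

**Theorem 6.** *Consider labels satisfying (1) with $\gamma=1/2$ on unweighted digraphs with at most $n$ nodes, whose in-degrees and out-degrees are at most 2.*

1. *For each fixed $\alpha\le1/2$ and a suitable $\epsilon=1/\mathrm{poly}(n)$, some label needs $\Omega(\sqrt n)$ bits.*
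2. *For suitable $\alpha,\epsilon=1/\mathrm{poly}(n)$, some label needs $\Omega(n^{1/4})$ bits, even on graphs that can be drawn with at most one crossing per edge.*

*Proof.* Let $k=2^t$ with $t\ge1$. For $1\le i\le k$, make $u_i$ the root of a complete binary out-tree with leaves $u_{i1},\dots,u_{ik}$. For $1\le j\le k$, make $v_j$ the root of a complete binary in-tree with leaves $v_{1j},\dots,v_{kj}$.

Given a matrix $y\in\{0,1\}^{k\times k}$, add the edge $u_{ij}\to v_{ij}$ whenever $y_{ij}=1$. The graph has $O(k^2)$ nodes, and
$$\pi(u_i,v_j)=y_{ij}\,\frac{\alpha(1-\alpha)^{2t+1}}{k}.$$
For $\alpha\le1/2$, this is either 0 or at least $\alpha/(2k^3)$.

With $\epsilon=\alpha/(10k^3)$, the labels of the $2k$ roots determine $y$. There are $2^{k^2}$ choices of $y$, so some label has $\Omega(k)$ bits. This proves part 1.

For part 2, draw the out-trees on the left and the in-trees on the right, without crossings. Draw the added edges as segments in general position between them. Each segment crosses fewer than $k^2$ others. Subdivide it into $k^2$ edges, each with at most one crossing.

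There are now $O(k^4)$ nodes. With $\alpha=1/(4k^2)$ we have $(1-\alpha)^{2t+k^2}\ge1/2$, so each nonzero $\pi(u_i,v_j)$ is at least $\alpha/(2k)$. Taking $\epsilon=\alpha/(10k^3)$ again forces $\Omega(k)$ bits. ∎

The additive term in (1) cannot be removed for all $\alpha$ either. Take a connected, unweighted, undirected planar graph, and set $1-\alpha=n^{-n}/8$. Two nodes at distance $d$ satisfy
$$\alpha n^{-n}(1-\alpha)^d\le\pi(u,v)\le(1-\alpha)^d .$$
An estimate in $[\pi(u,v)/2,\pi(u,v)]$ therefore reveals $d$, and exact distance labels for such graphs need $\Omega(n^{1/3})$ bits [9].

We do not know whether the factor $\gamma^{-2}$ is necessary, or whether the labels can be built in nearly linear time.
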